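# A Sharp Volume Growth Threshold for Training GNNs on Breadth-First Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which bounds on the volume growth of a large graph guarantee that a Graph Neural Network (GNN) can be trained on breadth-first search (BFS) samples with a fixed number of nodes, as proposed by Alimohammadi, Ruiz and Saberi. Suppose that $r$-hop neighborhoods in the local limit have $O(V(r))$ nodes. If $\sum_r 1/V(r)=\infty$, we prove that BFS samples converge to the limit along a sequence of sizes, so training on them reproduces training on the whole graph. For $V(r)=r\log r$, all sizes outside a set of logarithmic density zero work.

The condition cannot be weakened. Whenever the sum is finite, for instance when $V(r)=r\log^{1.01}r$, we construct a tree of maximum degree three and growth $O(V)$ on which BFS fails at every large size. Any classifier of a given depth that is more than 1% accurate on the samples is at most 1% accurate on the tree. Finally, convergence at all large sizes is guaranteed exactly when $V$ is linear.

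## 1 Introduction

A simple way to train a GNN on a graph that does not fit in memory is to pick a random node, collect the first $N$ nodes found by BFS, and take a gradient step on the induced subgraph. Alimohammadi et al. (2023) study this procedure through local graph limits. Their Theorem 5.4 states that if the training graphs converge locally, then training reaches an $\epsilon$-stationary point of the limit loss. Their Corollary 5.5 applies this to BFS samples, which are also used in their experiments.

For the corollary to say something about the input graph, the BFS samples must converge to the limit *of that graph*. This is not proved there, and it can fail. For example, every finite subgraph of the 3-regular tree has average degree below two. It is natural to blame exponential growth for this, and to expect the corollary to hold when neighborhoods grow slowly, say no faster than in a planar grid.

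We find exactly how slow the growth has to be. The threshold is the divergence of $\sum_r 1/V(r)$, so it lies near $r\log r$, far below the growth of a grid. Above it, BFS can cross a few long paths and then reach many nodes almost simultaneously. A budget of $N$ nodes typically runs out during such a burst. Below the threshold, the graph has too few nodes to supply long paths at every scale.

**Summary.** We prove the following.

- Under any growth bound $V$, BFS samples converge to the correct limit outside a set of sizes over which $1/V(N)$ is summable (Theorem 4.2). No doubling condition on the graph and no degree bound is needed.
- If $\sum_r1/V(r)<\infty$, there is a tree of growth $O(V)$ whose BFS samples teach every GNN of a given depth the wrong label, at every large size (Theorem 4.3).
- For every superlinear $V$, there is a tree of growth $O(V)$ with arbitrarily large bad sizes (Theorem 4.4).

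## 2 Related Work

**Training on sampled subgraphs.** Our setting is Algorithm 2 of Alimohammadi et al. (2023), where the loss is averaged uniformly over the sampled subgraph. Methods that evaluate the loss only at the root of each sample (Hamilton et al., 2017; Zeng et al., 2021) are not affected by our examples. Wang et al. (2026) study how training on uniformly random induced subgraphs changes the objective.

**Bias of BFS.** Kurant et al. (2010) compute the degree bias of BFS in the configuration model, where neighborhoods grow exponentially. Artemenko (2013) gives a deterministic graph whose balls have no local limit. Our examples are ergodic limits of finite trees and have nearly linear growth. They are variants of the stretched canopy tree, a standard source of examples (Benjamini and Curien, 2012).

**Ergodic theorems and slow growth.** Ergodic theorems are available for balls in doubling spaces, which have small boundaries (Tessera, 2007), and more generally for regular, asymptotically invariant families of sets (see Bowen and Nevo, 2013, Theorem 2.1). A superlinear upper bound on growth does not imply these hypotheses. Closest to our positive result, Benjamini and Hutchcroft (2019) show that graphs whose size is comparable to their diameter look like lines from many nodes. The linear case of Theorem 4.2 is essentially a consequence of that picture and Birkhoff's theorem. Our contribution is the superlinear range and its exact endpoint.

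Our proof borrows three ideas. Charging the scales that are not line-like to a length budget comes from the traveling salesman theorem of Jones (1990). Summing entropy over dyadic scales follows Hochman and Shmerkin (2012). Bounding the number of samples that contain a given node follows Stone (1977).

## 3 Graph Limits and BFS Samples

### 3.1 Graph limits

Let $\mu$ be the law of an infinite, connected, locally finite rooted graph $(G,o)$ whose nodes carry features and labels. We write $B_r(x)$ for the set of nodes within distance $r$ of $x$, where $r$ is real. We assume that $\mu$ is *unimodular*. That is, it satisfies the mass transport principle
$$\mathbb E\sum_v F(G,o,v)=\mathbb E\sum_v F(G,v,o)\qquad\text{for all measurable }F\ge0 .$$
Every local limit of finite graphs is unimodular, and adding i.i.d. marks preserves this property (Benjamini and Schramm, 2001; Aldous and Lyons, 2007). We also assume that $\mu$ is *ergodic*: events that do not depend on the position of the root have probability zero or one. We call such a $\mu$ an *ergodic limit*.

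A *local statistic* is a bounded measurable function $f(G,v)$ that depends only on the $L$-hop neighborhood of $v$, for some $L$. For a finite graph $H$, let $f(H)$ be the average of $f(H,v)$ over its nodes.

### 3.2 Training on BFS samples

The *BFS sample* $S_N$ is the subgraph induced by the $N$ nodes closest to $o$. Ties may be broken by any rule. Note that the number of nodes is fixed, while the radius depends on the root.

**Definition 3.1.** BFS is *consistent* along an infinite set $\mathcal N$ of sizes if, for every local statistic $f$, we have $f(S_N)\to\mathbb E_\mu f$ in probability as $N\to\infty$ in $\mathcal N$.

This is local convergence in probability of the samples to $\mu$, the hypothesis under which Alimohammadi et al. (2023) analyze training. We record the form of their conclusion that we use.

**Proposition 3.2.** Let the node loss be a local statistic with values in $[0,C]$, whose gradient in $W\in\mathbb R^d$ is bounded and $C$-Lipschitz. Let $\mathcal L(W,H)$ be its average on $H$, and $\mathcal L_\mu(W)$ its mean under $\mu$. From a fixed $W_0$, run
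$$W_{t+1}=W_t-C^{-1}\nabla\mathcal L(W_t,S_N^{(t)})$$
on independent BFS samples for $T=\lceil 8C^2/\epsilon^2\rceil$ steps. If BFS is consistent along $\mathcal N$, then along $\mathcal N$ the iterates converge in probability to those of gradient descent on $\mathcal L_\mu$. In particular, $\min_{t\le T}\|\nabla\mathcal L_\mu(W_t)\|\le\epsilon$ with probability tending to one.

## 4 Convergence of BFS Samples

Throughout, $V(r)=r\,\omega(r)$, where $\omega:[1,\infty)\to[1,\infty)$ is nondecreasing and $\sup_r\omega(2r)/\omega(r)<\infty$. Put $\omega_j=\omega(2^j)$. By Cauchy condensation, $\sum_r1/V(r)$ and $\sum_j1/\omega_j$ converge or diverge together. The $j$-th *octave* is the set of sizes $2^j\le N<2^{j+1}$.

**Assumption 4.1 (Growth).** Almost surely, $\sup_{r\ge1}|B_r(o)|/V(r)<\infty$.

The implied constant may be random and need not have any moments.

**Theorem 4.2.** Let $\mu$ be an ergodic limit satisfying Assumption 4.1. There is a set $\mathcal E$ of octaves with
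$$\sum_{j\in\mathcal E}\frac1{\omega_j}<\infty$$
such that BFS is consistent along every infinite set of sizes that avoids the octaves in $\mathcal E$.

When $\sum_r1/V(r)<\infty$, the theorem allows every size to be exceptional. Our second result shows that this happens. Given $L$, call a node *plain* if its $L$-hop neighborhood is a path with $2L+1$ nodes centered at it.

**Theorem 4.3.** Suppose $\sum_r1/V(r)<\infty$. For every $L\ge1$ and $\delta\in(0,1)$ there is an ergodic limit $\mu$ of finite trees, with maximum degree three, constant features and labels in $\{0,1\}$, such that for some constants $C$ and $N_0$:

1. $|B_r(x)|\le CV(r)$ for every node $x$ and every $r\ge1$.
2. With probability at least $1-\delta$, the root is plain and has label 0.
3. For every $N\ge N_0$, the expected fraction of nodes of $S_N$ that are plain in $S_N$ and have label 1 is at least $1-\delta$.

A GNN that sees $L$ hops gives the same output at all plain nodes. If its expected accuracy on the samples exceeds $\delta$, that output is 1, and its accuracy under $\mu$ is at most $\delta$. This holds for every architecture and every choice of weights.

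Stationary points do not transfer either. Take a scalar parameter $W$, with loss $1-\cos W$ on label 0 and $1-\sin W$ on label 1. This loss is bounded, smooth and local. The gradient of the limit loss is within $2\delta$ of $\sin W$, and the gradient of the expected sample loss is within $2\delta$ of $-\cos W$. For $\delta\le1/10$, one of the two exceeds $1/2$ in absolute value at every $W$.

The exceptional set in Theorem 4.2 cannot be removed for any superlinear bound.

**Theorem 4.4.** Suppose $\omega(r)\to\infty$. For every $\delta\in(0,1)$ there is an ergodic limit of finite trees of maximum degree three, satisfying Assumption 4.1, with the following property. The root has label 1 with probability at most $\delta$, but along some sizes $N_k\to\infty$ the fraction of nodes of $S_{N_k}$ with label 1 tends to one in probability.

Together, the theorems characterize the growth bounds under which the BFS guarantee holds.

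**Corollary 4.5.** Consider the class of ergodic limits satisfying Assumption 4.1.

1. Every limit in the class has a sequence of sizes along which BFS is consistent if and only if $\sum_r1/V(r)=\infty$.
2. BFS is consistent along all sizes for every limit in the class if and only if $V(r)=O(r)$.
3. If $V(r)=O(r\log r)$, then for every limit in the class, BFS is consistent along a set of sizes of logarithmic density one.

Indeed, $\mathcal E$ has infinite complement when $\sum_j1/\omega_j=\infty$, and it is finite when $\omega$ is bounded. When $\omega_j=O(j)$, it has density zero by Kronecker's lemma. The converse statements are Theorems 4.3 and 4.4.

## 5 Conclusion and Future Steps

A bound on volume growth justifies training on fixed-size BFS samples exactly when $\sum_r1/V(r)$ diverges. This is a statement about what a growth bound can guarantee, and BFS does work on particular graphs of faster growth, such as lattices. Guarantees above the threshold must therefore use further structure, or change the sampler. It would be interesting to describe exactly which sets of sizes can be exceptional below the threshold. Theorem 4.2 gives a necessary condition, which we do not claim is sufficient.

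## References

- D. Aldous and R. Lyons. Processes on unimodular random networks. *Electron. J. Probab.* 12, 2007.
- Y. Alimohammadi, L. Ruiz and A. Saberi. A local graph limits perspective on sampling-based GNNs. arXiv:2310.10953, 2023.
- I. Artemenko. On weak limits and unimodular measures. arXiv:1309.0847, 2013.
- I. Benjamini and N. Curien. Ergodic theory on stationary random graphs. *Electron. J. Probab.* 17, 2012.
- I. Benjamini and T. Hutchcroft. Large, lengthy graphs look locally like lines. arXiv:1905.00316, 2019.
- I. Benjamini and O. Schramm. Recurrence of distributional limits of finite planar graphs. *Electron. J. Probab.* 6, 2001.
- L. Bowen and A. Nevo. Von Neumann and Birkhoff ergodic theorems for negatively curved groups. arXiv:1303.4109, 2013.
- W. Hamilton, R. Ying and J. Leskovec. Inductive representation learning on large graphs. *NeurIPS*, 2017.
- M. Hochman and P. Shmerkin. Local entropy averages and projections of fractal measures. *Ann. of Math.* 175, 2012.
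- P. Jones. Rectifiable sets and the traveling salesman problem. *Invent. Math.* 102, 1990.
- M. Kurant, A. Markopoulou and P. Thiran. On the bias of BFS. arXiv:1004.1729, 2010.
- C. Stone. Consistent nonparametric regression. *Ann. Statist.* 5, 1977.
- R. Tessera. Volume of spheres in doubling metric measured spaces and in groups of polynomial growth. *Bull. Soc. Math. France* 135, 2007.
- C. Wang, A. Vialle, R. Vaysse and T. Bonald. Implicit regularization of mini-batch training in graph neural networks. arXiv:2605.22480, 2026.
- H. Zeng et al. Decoupling the depth and scope of graph neural networks. *NeurIPS*, 2021.

## A Proof of Theorem 4.2

The proof has two parts. We first show that for most $N$, the volume around the root grows almost linearly in the radius at the scale where it reaches $N$ (Proposition A.1). We then show that this makes the sample representative.

Fix $\eta\in(0,1)$. By Assumption 4.1, we can choose $C_0$ so that the set
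$$A=\{x: |B_r(x)|\le C_0V(r)\text{ for all }r\ge1\}$$
contains the root with probability at least $1-\eta$. Write $\mathbb E_A[Y]=\mathbb E[Y\mathbf 1_{o\in A}]$, and define $\mathbb P_A$ likewise. Let $a_r(x)=|B_r(x)\cap A|$, and let $r_N(x)$ be the least $r$ with $a_r(x)\ge N$. Call $x$ *$N$-good* if $x\in A$, $r_N(x)<\infty$, and
$$|a_{t\,r_N(x)}(x)-tN|\le\eta N\qquad\text{for all }t\in[0,2].$$

**Proposition A.1.** Let $q_j$ be the least nonnegative number such that $\mathbb P_A(o\text{ is not }N\text{-good})\le\eta+q_j$ for all $N$ in octave $j$. Then $\sum_jq_j/\omega_j<\infty$.

To prove it, fix a large integer $n$. Constants $C$ below may depend on $\eta$, $C_0$ and $V$, but not on $n$.

### A.1 A family of geodesics

We build families of geodesics from coarse to fine scales, starting with $\Gamma_{n+1}=\emptyset$. At stage $k=n,\dots,0$, consider the nodes at distance more than $2\cdot2^k$ from $\Gamma_{k+1}$. Let $X_k$ be a maximal subset of them with pairwise distances more than $3\cdot 2^k$. From each $x\in X_k$ draw a geodesic with $2^k$ nodes, which exists because $G$ is infinite. Add these geodesics to $\Gamma_{k+1}$ to obtain $\Gamma_k$.

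All choices are made from i.i.d. marks without reference to the root, so mass transport applies. For example, $X_k$ is built in rounds. Each round selects the remaining candidates whose fresh mark is smallest among the remaining candidates within distance $3\cdot2^k$, and discards the candidates within that distance of a selected one.

By construction:

- **(G1)** Distinct geodesics of $\Gamma_k$ are more than $2^k$ apart.
- **(G2)** Every node is within distance $3\cdot2^k$ of $\Gamma_k$.

By mass transport, $\delta_k=2^k\,\mathbb P(o\in X_k)$ is the probability that the root lies on a geodesic drawn at stage $k$. The geodesics are disjoint, which gives the length budget
$$\sum_k\delta_k\le1.\tag{1}$$
Any ball of radius $R\ge1$ contains at most $C_0V(2R)$ nodes of $A$, since they all lie within $2R$ of any one of them. Mass transport therefore gives
$$\mathbb P_A\big(d(o,X_l)\le R\big)\le C_0V(2R)\,2^{-l}\delta_l.\tag{2}$$

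Let $\pi_k(x)$ be a node of $\Gamma_k$ nearest to $x$, where we keep $\pi_k(x)=\pi_{k+1}(x)$ whenever possible. Thus $\pi_k(x)$ either equals $\pi_{k+1}(x)$ or lies on a stage-$k$ geodesic.

Cut each geodesic of $\Gamma_k$ into consecutive *$k$-segments* of $2^k$ nodes. The *$k$-cell* of a segment $I$ is $\{x\in A:\pi_k(x)\in I\}$. For $o\in A$, let $m_k$ be the size of the $k$-cell of the root. Cells have diameter at most $7\cdot2^k$, so $m_k\le C2^k\omega_k$.

By mass transport, any function of the root can be replaced inside $\mathbb E_A$ by its average over the root's $k$-cell. Moreover, let each node of a cell of size $m$ send mass $1/m$ to each node of its segment. This shows that
$$\mathbb E_A\frac{2^k}{m_k}\le1,\qquad \mathbb E_A\Big[\frac{2^k}{m_k};\ \pi_k(o)\text{ is on a stage-}k\text{ geodesic}\Big]\le\delta_k.\tag{3}$$

### A.2 Most cells split evenly

For $k\ge1$, call a $k$-cell *intact* if $\pi_{k-1}=\pi_k$ on it. The $(k-1)$-cells of the two halves of its segment are its *children*. They are always contained in it, and they partition it when it is intact.

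Let $Q_k=m_k/m_{k-1}$. If the root's $k$-cell is intact and its children have shares $p$ and $1-p$, put
$$\kappa_k=\log2+p\log p+(1-p)\log(1-p)\ \ge\ 2(p-\tfrac12)^2 .$$
Otherwise put $\kappa_k=0$. Let $D_k$ be the event that the root's $k$-cell is not intact.

**Lemma A.2.** We have $\mathbb E_A[Q_k;D_k]\le C\omega_k\delta_{k-1}$ and $\sum_{k=1}^n\mathbb E_A[\kappa_k]/\omega_k\le C$.

*Proof.* On $D_k$, some node of the cell projects to a stage-$(k-1)$ geodesic, so $d(o,X_{k-1})\le9\cdot2^k$. By (2), $\mathbb P_A(D_k)\le C\omega_k\delta_{k-1}$.

The average of $Q_k\mathbf 1\{\pi_{k-1}=\pi_k\}$ over a $k$-cell is its number of nonempty children, which is at most two. So roots with $\pi_{k-1}(o)=\pi_k(o)$ contribute at most $2\mathbb P_A(D_k)$ to $\mathbb E_A[Q_k;D_k]$. For the other roots, use $Q_k\le C2^k\omega_k/m_{k-1}$ and the second bound in (3). This proves the first claim.

For the second claim, let $b_k=1+\mathbb E_A\log(m_k/2^k)$. Then $b_0\le C$, and $b_k\ge0$ by (3). The average of $\log(Q_k/2)$ over an intact cell is $-\kappa_k$. Hence
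$$b_k-b_{k-1}=\mathbb E_A\log(Q_k/2)\le-\mathbb E_A\kappa_k+C\omega_k\delta_{k-1}.$$
Divide by $\omega_k$ and sum over $k$. Since $b_k\geq 0$ and $1/\omega_k$ is nonincreasing, summation by parts bounds the left side from below by $-b_0$. The claim follows from (1). ∎

Next we ask for even splitting over several consecutive scales. Fix an integer $g\ge6$, large in terms of $\eta$. A nonempty $k$-cell with segment $I$ and size $m$ is *regular* if $k\ge2g$ and:

- **(R1)** No point of $X_l$ with $k-2g\le l<k$ lies within distance $6\cdot2^k$ of $I$.
- **(R2)** Each of the $4^g$ segments of level $k-2g$ in $I$ has a cell whose size is within a factor $1\pm2^{-g}$ of $4^{-g}m$.

If $\pi_l(y)$ lies on a stage-$l$ geodesic, then $d(y,X_l)\le4\cdot2^l$. So (R1) and (G2) imply that every $y$ within distance $4\cdot2^k$ of $I$ satisfies
$$\pi_k(y)=\pi_{k-1}(y)=\dots=\pi_{k-2g}(y),\qquad d(y,\pi_k(y))\le3\cdot2^{k-2g}.\tag{4}$$
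Let $F_k$ be the event that the root's $k$-cell is not regular.

**Lemma A.3.** $\sum_{k=1}^n\mathbb E_A[1+Q_k;F_k]/\omega_k\le C$.

*Proof.* The average of $Q_k$ over an intact cell is at most two. By Lemma A.2 and (1), it therefore suffices to bound $\sum_k\mathbb P_A(F_k)/\omega_k$. The terms with $k<2g$ contribute at most $2g$, so assume $k\ge2g$.

If (R1) fails, then $d(o,X_l)\le10\cdot2^k$ for some $k-2g\le l<k$. By (2), this has $\mathbb P_A$-measure at most $C\omega_k\sum_{l=k-2g}^{k-1}\delta_l$.

Suppose (R1) holds and (R2) fails. By (4), the cell and its descendants down to level $k-2g+1$ are intact. One of them must split with $|p-\frac12|>\tau$, for a suitable $\tau\in(0,1/6)$ depending only on $g$. Choose such a cell at the highest possible level. It contains at least a fraction $3^{-2g}$ of the $k$-cell. Averaging over the $k$-cell, this case has measure at most
$$3^{2g}\sum_{l=k-2g+1}^{k}\mathbb P_A(\kappa_l\ge2\tau^2)\le C\sum_{l=k-2g+1}^k\mathbb E_A\kappa_l .$$
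Divide both bounds by $\omega_k$, sum over $k$, and apply (1) and Lemma A.2. ∎

### A.3 From scales to sample sizes

*Proof of Proposition A.1.* Let $j\le n-2g$ be large enough that $m_0<2^{j+g}$ whenever $o\in A$. This excludes a number of octaves that does not depend on $n$. By (3) and Markov's inequality,
$$\mathbb P_A(m_{j+2g}<2^{j+g})\le2^{-g}.$$
Outside this event there is a level $k$ with
$$1\le k\le j+2g,\qquad m_{k-1}<2^{j+g}\le m_k.\tag{5}$$

Let $q_j'$ be the $\mathbb P_A$-measure of the event that $F_k$ occurs for some $k$ satisfying (5). For a given root and level $k$, at most $1+Q_k$ values of $j$ satisfy (5), and each has $\omega_k\le C\omega_j$. Lemma A.3 gives
$$\sum_j q'_j/\omega_j\le C.\tag{6}$$

If instead the cell in (5) is regular, then $m_k\le3m_{k-1}$, so its size lies in $[2^{j+g},3\cdot2^{j+g}]$. Call any regular cell with size in this range *suitable*. A node of a suitable $k$-cell is *central* if it does not project to the first or last $2^{k-g+3}$ nodes of the segment. By (R2), at most a fraction $2^{5-g}$ of the cell is not central.

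Suppose that $o$ is central in a suitable $k$-cell with segment $I$. Put $u=2^{k-2g}$ and let $0\le r\le2^{k-g+2}$. If $y\in B_r(o)$, then (4) gives
$$d(\pi_k(y),\pi_k(o))\le r+6u<2^{k-g+3}\le 2^k.$$
By (G1), the two projections lie on the same geodesic, and centrality gives $\pi_k(y)\in I$. Conversely, every node of the cell that projects within $r-6u$ of $\pi_k(o)$ belongs to $B_r(o)$. Thus $B_r(o)\cap A$ lies between two unions of $2r/u+O(1)$ cells of level $k-2g$. By (R2),
$$a_r(o)=2^{1-k}m_k\,r+O(2^{j-g})\qquad(0\le r\le2^{k-g+2}),\tag{7}$$
with an absolute implied constant.

For $N$ in octave $j$ and $g$ large, (7) gives
$$r_N(o)=(1+O(2^{-g}))\frac{2^{k-1}N}{m_k}\le2^{k-g+1}.$$
Applying (7) again shows that $o$ is $N$-good.

It remains to discard the roots that are not central. Equation (7) also gives $2^{k-g-3}<r_{2^j}(o)\le2^{k-g}$. So a root is central in a suitable $k$-cell for at most three values of $k$. Averaging over cells,
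$$\mathbb P_A(o\text{ is noncentral in some suitable cell})\le2^{6-g}\sum_k\mathbb P_A(o\text{ is central in a suitable }k\text{-cell})\le3\cdot2^{6-g}.$$
Hence $\mathbb P_A(o\text{ is not }N\text{-good})\le2^{-g}+3\cdot2^{6-g}+q_j'$. For $g$ large this gives $q_j\le q_j'$. The numbers $q_j$ do not depend on $n$, so letting $n\to\infty$ in (6) finishes the proof. ∎

### A.4 Good roots give representative samples

*Proof of Theorem 4.2.* Let $f$ be a local statistic of radius $L$, rescaled to take values in $[0,1]$.

Define a symmetric Markov kernel by $P(x,y)=1/(2\max\{\deg x,\deg y\})$ for adjacent $x,y$, with the remaining mass on the diagonal. By mass transport, $P$ is a self-adjoint contraction on $L^2(\mu)$. It is positive semidefinite because $P(x,x)\ge1/2$. Its fixed vectors do not depend on the root, so they are constant by ergodicity. Hence $P^if\to\mathbb E_\mu f$ in $L^2$. Fix $i\ge L$ with $\mathbb E|P^if-\mathbb E_\mu f|\le\eta$.

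Each node $v$ lies in $B_{r_N(x)}(x)$ for at most $3N$ good nodes $x$. Indeed, among any finitely many such nodes, take the one with the largest radius, say $x$. All of them lie in $A\cap B_{2r_N(x)}(x)$, which has at most $3N$ elements. Writing $B=B_{r_N(o)}(o)$, mass transport gives, for every $\varphi\ge0$,
$$\mathbb E\Big[\frac1N\sum_{v\in B}\varphi(G,v);\ o\text{ is }N\text{-good}\Big]\le3\,\mathbb E_\mu\varphi.\tag{8}$$

Let $o$ be $N$-good. Since $N\le C_0V(r_N(o))$, we have $i+1\le\eta\,r_N(o)$ once $N$ exceeds a deterministic constant. Choose an integer $\rho\le r_N(o)$ with $B_{\rho-1}(o)\subseteq S_N\subseteq B_\rho(o)$, and let $\partial=S_N\setminus B_{\rho-1-i}(o)$. Goodness gives
$$|\partial|\le3\eta N+|B\setminus A|.$$

Every node of $S_N\setminus\partial$ has its whole $i$-hop neighborhood in $S_N$. This has two consequences. First, $f(S_N,v)=f(G,v)$ at these nodes. Second, the weights $c(y)=\sum_{x\in S_N}P^i(x,y)$ equal one at these nodes. The weights lie in $[0,1]$ and sum to $N$, so the sums of $f(G,\cdot)$ and $P^if(G,\cdot)$ over $S_N$ differ by at most $|\partial|$. Therefore
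$$|f(S_N)-\mathbb E_\mu f|\le\frac{2|\partial|}N+\frac1N\sum_{v\in B}|P^if(G,v)-\mathbb E_\mu f|.$$

Apply (8) to $\varphi=\mathbf 1_{A^c}$ and to $\varphi=|P^if-\mathbb E_\mu f|$. For $N$ in octave $j$, the root fails to be good with probability at most $2\eta+q_j$. So, for all large $N$,
$$\mathbb E|f(S_N)-\mathbb E_\mu f|\le17\eta+q_j .$$

The set $\mathcal E_\eta=\{j:q_j>\eta\}$ does not depend on $f$, and $\sum_{j\in\mathcal E_\eta}1/\omega_j<\infty$ by Proposition A.1. For each integer $s\ge2$, delete finitely many elements of $\mathcal E_{1/s}$ so that this sum is at most $2^{-s}$. The union $\mathcal E$ of the resulting sets has the required properties. ∎

## B Proof of Theorem 4.3

Both examples are obtained by repeatedly gluing copies of a finite tree. We first check that such constructions have ergodic limits.

**Lemma B.1.** Let $G_0,G_1,\dots$ be finite labeled trees of bounded degree. Suppose that $G_{k+1}$ consists of at least two disjoint copies of $G_k$, together with new nodes that form a fraction $\epsilon_k$ of it, where $\sum_k\epsilon_k<\infty$. Suppose also that in every later tree, each copy of $G_k$ has at most two nodes with neighbors outside it. Then $G_k$ converges locally to an ergodic limit.

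*Proof.* Independently for each $k$, identify $G_k$ with a uniformly chosen copy $\xi_k$ in $G_{k+1}$. Let $G$ be the union. Draw an independent level $\sigma$ with $\mathbb P(\sigma\le k)=\prod_{i\ge k}(1-\epsilon_i)$. Choose $o$ uniformly among the new nodes of $G_\sigma$, where all nodes of $G_0$ count as new.

Given $\sigma\le k$, the root is uniform in $G_k$ and independent of $\xi_k,\xi_{k+1},\dots$. Hence, for each $r$, the ball $B_r(o)$ lies in $G_k$ with probability tending to one. So $(G,o)$ is the local limit of $G_k$, and in particular it is unimodular.

Up to isomorphism, the unrooted graph $G$ is determined by any tail of $(\xi_k)$. Kolmogorov's zero-one law gives ergodicity. ∎

The idea of the example is to synchronize the search. It will enter many long paths at nearly the same time, and run out of budget in their initial parts, which carry the minority label.

**Construction.** Choose $\eta\le\delta/6$ with $1/\eta$ an integer. Let $\lambda=2^{p+1}$, where the integer $p$ is so large that
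$$2^{-p}\big(1+3\log_2(1/\eta)\big)\le\eta\qquad\text{and}\qquad2^\lambda\ge4\sup_k\frac{\omega_{k+1}}{\omega_k}.$$
Put $\ell_k=\lceil2^{k\lambda}/\omega_k\rceil$. Before rounding, these lengths grow by a factor of at least four at each step.

Let $T_0$ be a single node. To build $T_{k+1}$, take a complete binary tree of depth $\lambda$ and identify each leaf with the top of a copy of $T_k$. Number the nodes at depth $p$ by $J=1,\dots,2^p$. Below node $J$, replace every edge between depths $\lambda-J-1$ and $\lambda-J$ by a path with $\ell_k$ edges. This is possible because $\lambda-J-1\ge p$. We call these paths *legs of level $k$*.

The copies of $T_0$ are called *feet*. The tree $T_k$ has $2^{k\lambda}$ feet. They are all at the same distance from the top, since the path from each foot to the top crosses exactly one leg of each level below $k$. Moreover,
$$\frac{|T_k|}{2^{k\lambda}}\le\Lambda:=1+\sum_{i\ge0}\frac{1+\ell_i}{2^{i\lambda}}<\infty .$$
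This is where we use $\sum_i1/\omega_i<\infty$.

Obtain $G_k$ from $T_k$ by hanging a path of $h$ nodes, called a *tail*, from every foot. Here $h$ is a multiple of $1/\eta$ that is large in terms of $\eta,\lambda,\Lambda$ and $L$. Tail nodes at distance more than $\eta h$ from their foot get label 0. All other nodes get label 1. Since $|G_k|/2^{k\lambda}$ is bounded, Lemma B.1 gives an ergodic limit $\mu$.

The root is plain with label 0 with probability at least
$$\frac{(1-\eta)h-L}{h+\Lambda}\ge1-2\eta .$$
This proves part 2.

**Growth.** Let $r\ge1$, and let $k\ge1$ be minimal with $\ell_k>2r$. Delete the interiors of all legs of level at least $k$. Each remaining component either lies in a copy of $G_{k+1}$ or is a binary tree of depth at most $2\lambda$. So it has $O(2^{k\lambda})$ nodes, and it is incident to $O(1)$ deleted legs.

A ball of radius $r$ meets at most one component. It therefore has $O(2^{k\lambda}+r)$ nodes. From $\ell_{k-1}\le2r$ we get $2^{k\lambda}=O(r\omega_{k-1})$ and $2^{k-1}=O(r)$. Hence the ball has $O(V(r))$ nodes, which proves part 1.

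**The sample size falls inside a burst.** Condition on the root lying in a tail, which has probability at least $1-2\eta$. Let $U_k$ be the subtree of $G$ that hangs from the lower end of the level-$k$ leg above the root. It has $w_k=2^{k\lambda+J_k}$ feet, where $J_k$ is uniform on $\{1,\dots,2^p\}$. Also,
$$|U_k|\le(h+2\Lambda)w_k\le2hw_k.$$

Fix a large $N$. The integers $k\lambda+J$ are distinct for distinct pairs $(k,J)$. By the choice of $p$, the probability that $\eta^2hw_k\le N\le hw_k/\eta$ for some $k$ is therefore at most $\eta$. Outside this event, there is a $k$ with
$$hw_k/\eta<N<\eta^2hw_{k+1}.\tag{9}$$
This $k$ tends to infinity with $N$, uniformly over the root. By (9), $|U_k|\le2\eta N$ and $w_{k+1}\ge2w_k$.

**Labels in the sample.** Let $z$ be the upper end of the level-$k$ leg above the root, and let $H$ be its height above the feet. Every path from $o$ to a foot outside $U_k$ passes through $z$. Every foot is at distance at least $H$ from $z$. The top of $U_{k+1}$ is within distance $2\lambda$ of $z$, so the feet of $U_{k+1}$ are within distance $H+4\lambda$ of $z$.

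Consider the ball around $o$ of radius $d(o,z)+H+\eta h$. It contains no node of label 0 outside $U_k$. It does contain the first $\eta h-4\lambda$ nodes of every tail in $U_{k+1}\setminus U_k$. Its size is therefore at least
$$(w_{k+1}-w_k)(\eta h-4\lambda)\ge\eta hw_{k+1}/4>N.$$
So this ball contains $S_N$, and at most $2\eta N$ nodes of $S_N$ have label 0.

**Plain nodes in the sample.** We have $H\le\sum_{i\le k}(\ell_i+\lambda)$, so $H+\eta h<\ell_{k+1}$ for large $k$. Then $S_N$ lies in the union of $U_{k+1}$ and the leg above it, and it has at most $w_{k+1}+1$ leaves.

A finite tree has fewer nodes of degree three than leaves. Every node that is not plain is within distance $L$ of a node whose degree is not two. Hence at most $6\cdot2^L(w_{k+1}+1)$ nodes of $S_N$ are not plain. By (9), $w_{k+1}\le4^\lambda w_k<4^\lambda\eta N/h$, so this number is at most $\eta N$ for large $h$.

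Thus, with probability at least $1-3\eta$, at least a fraction $1-3\eta$ of $S_N$ is plain with label 1. Since $6\eta\le\delta$, part 3 follows. ∎

## C Proof of Theorem 4.4

Each tree $G_k$ will have two distinguished leaves, called *terminals*, joined by a path with $d_k$ nodes. Let $G_0$ be a single edge with both labels 0. Put $\theta_k=\delta2^{-k-2}$ and $K_k=4^{k+1}$. Let $n_k$ be a large multiple of $2^k$, chosen below.

**Construction.** Join $n_k$ copies of $G_k$ in a row by edges between terminals. This gives a *chain* with $M_k=n_k|G_k|$ nodes. Take a complete binary tree with $K_k$ leaves. Connect each leaf to one end of its own chain through a path of $\lceil\theta_kM_k\rceil$ new nodes. The result is $G_{k+1}$. Its terminals are the free ends of two of the chains, and all new nodes get label 1.

For large $n_k$, the new nodes form a fraction at most $2\theta_k$ of $G_{k+1}$. Lemma B.1 gives an ergodic limit in which label 1 has probability at most $\sum_k2\theta_k=\delta$.

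**Growth.** We have $|G_{k+1}|\le2K_kM_k$ and $d_{k+1}\ge2n_kd_k$. Hence $|G_k|/d_k\le\prod_{i<k}K_i$, however the $n_i$ are chosen.

Put $s_k=2^{-k}n_kd_k$. By Borel–Cantelli, almost surely for all large $k$, at least $2^{-k}n_k$ copies separate the root's copy of $G_k$ from each end of its chain. For $s_{k-1}\le r\le s_k$, the ball $B_r(o)$ then stays in that chain, and
$$|B_r(o)|\le(2r/d_k+3)|G_k|\le c_kr .$$
Here $c_k$ does not depend on the $n_i$, because $|G_k|\le2^ks_{k-1}\prod_{i<k}K_i$. Choose the $n_k$ so that $s_k$ increases to infinity and $\omega(s_{k-1})\ge c_k$. Then Assumption 4.1 holds.

**The samples.** Let $N_k=\lfloor K_k\theta_kM_k/2\rfloor$. With probability tending to one, the root lies in a chain of $G_{k+1}$ that contains neither terminal. The search can leave that chain only toward the binary tree. It then enters the other $K_k-1$ connecting paths within $2\log_2K_k$ steps of one another.

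Before reaching a second chain, the search therefore collects at least $(K_k-1)(\theta_kM_k-2\log_2K_k)$ nodes. For large $n_k$, this exceeds $N_k$. So the fraction of label 0 in $S_{N_k}$ is at most $M_k/N_k$, which tends to zero because $K_k\theta_k=\delta2^k$. ∎

## D Proof of Proposition 3.2

Let $\bar W_t$ be the deterministic iterates of gradient descent on $\mathcal L_\mu$, with the same start and step size. Then
$$\|W_{t+1}-\bar W_{t+1}\|\le2\|W_t-\bar W_t\|+C^{-1}\big\|\nabla\mathcal L(\bar W_t,S_N^{(t)})-\nabla\mathcal L_\mu(\bar W_t)\big\|.$$
Each coordinate of the node gradient at $\bar W_t$ is a local statistic, so the last term tends to zero in probability. By induction, $W_t\to\bar W_t$ in probability for all $t\le T$.

Each exact step decreases $\mathcal L_\mu$ by at least $\|\nabla\mathcal L_\mu(\bar W_t)\|^2/(2C)$. Since $0\le\mathcal L_\mu\le C$, some $t\le T$ has $\|\nabla\mathcal L_\mu(\bar W_t)\|\le\epsilon/2$. The last claim follows because the gradient is Lipschitz. ∎
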